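# Low-Rank Quadratic Maximization over Roots of Unity via Shifted Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a positive semi-definite quadratic form of rank $r$ over vectors of $K$-th roots of unity. The main theorem of Stevens, Liao, Su, Hadjidimoulas, Li and Kyrillidis states that a maximizer lies among $O(rn^{2r-1})$ candidates and can be found deterministically in $O(rn^{2r+1})$ time, or in $O(rn^{2r+1}/P)$ time on $P$ processors. We give a short, self-contained proof. We shift each decision boundary by an explicit amount, so that a maximizer is obtained by solving one small linear system and rounding the solution, without ties. The proof needs no general position, perturbation argument, angular coordinates or algorithm for constructing hyperplane arrangements. It holds for every $K\ge2$ and every positive semi-definite input.

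## 1 Introduction

Quadratic maximization over a finite set of phases is a common form of problems in graph partitioning and signal detection. For a Hermitian positive semi-definite (PSD) matrix $\mathbf Q\in\mathbb C^{n\times n}$ and an integer $K\ge2$, the problem is

$$\max_{\mathbf z\in\mathcal A_K^n}\ \mathbf z^\dagger\mathbf Q\mathbf z,\qquad \mathcal A_K:=\{1,\omega,\dots,\omega^{K-1}\},\quad \omega:=e^{2\pi\mathrm i/K}.\tag{1}$$

It contains Max-Cut and Max-3-Cut, so it is NP-hard. When $\mathbf Q$ has rank $r$, Stevens et al. [SLS+26, Theorems 2 and 3] solve it in $O(rn^{2r+1})$ time by searching $O(rn^{2r-1})$ candidates.

Write $\mathbf Q=\mathbf V\mathbf V^\dagger$. It is easy to see that a maximizer arises by rounding the entries of $\mathbf V\mathbf c$ for some $\mathbf c\in\mathbb C^r$. The rounding is constant on each cell of a hyperplane arrangement, and the work lies in reaching the right cell. Intersections of the hyperplanes are easy to compute, but they lie on the boundaries of cells, where rounding is ambiguous. In a degenerate instance, all $n$ coordinates can be tied at once.

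We remove this difficulty by intersecting different hyperplanes. At a maximizer $\mathbf z$, the point $\mathbf V^\dagger\mathbf z$ stays away from the relevant decision boundaries by a margin that is known in advance. After the boundaries are pushed inward by that margin, they still enclose a nonempty polyhedron. Every point of this polyhedron rounds to $\mathbf z$, including its vertices.

### 1.1 Contributions

1. *A short proof of exactness.* We prove the candidate bound, the running time and the parallel running time of [SLS+26] (Theorems 1 and 2). Their algorithm is replaced by a single loop that solves a linear system and rounds. Correctness follows from expanding a square, rescaling a vector and two elementary lemmas, both proved here.
2. *No degenerate cases.* The same argument covers odd and even $K$, real and complex matrices, and repeated or dependent rows of $\mathbf V$.

The perturbation and sampling results of [SLS+26] are separate from this theorem, and we do not revisit them.

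### 1.2 Related Works

The proof in [SLS+26] follows the auxiliary-angle method of Kyrillidis and Karystinos [KK14]. It parametrizes a sphere, assigns cells to vertices, resolves ambiguous coordinates in a subroutine, and recurses on the rank at the boundary of the parameter domain. For fixed $r$, the bounds of $O(n^{2r-1})$ candidates and $O(n^{2r})$ time already appear in [LSKS10, KK14]. We claim no new exponent.

A second approach uses zonotopes and edge directions [FFL05, OR04]. The reduction of Onn and Rothblum [OR04] is short, but it imports the enumeration of cells from the arrangement algorithm of [EOS86, ESS93]. Onn [Onn07] also describes a direct enumeration for generic generators, which tilts each hyperplane spanned by generators in all possible ways. Degenerate inputs then need a further perturbation argument.

Closest to our starting point, Soltanalian and Mousavi [SM26, Theorem 3.2] prove a quadratic margin inequality at the maximizer. Step 1 of our proof is its special case for a change in one coordinate. They use the margin for uniqueness and stability. They obtain $O(n^{2r-1})$ candidates from the chamber count of a central arrangement, and refer to standard arrangement algorithms to list the chambers [SM26, Remark 4.3 and Corollary 5.3].

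Two other ingredients are classical. Replacing strict inequalities by inequalities with positive right-hand sides, and then solving a tight subsystem, is the usual way to bound the weights of threshold functions [Mur71]. Lemma A.2 is a form of the Hoffman–Kruskal description of minimal faces of a polyhedron [Sch86, Chapter 8]. To our knowledge, the new step is to use the optimality margins as the right-hand sides, on a slice fixed in advance. The margins remove the ties, and the slice keeps the exponent at $2r-1$.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, use $\dagger$ for the conjugate transpose, and denote the $i$-th row of $\mathbf V$ by $\mathbf V_i$. Norms are Euclidean. We identify $\mathbb C^r$ with $\mathbb R^{2r}$, and all affine spaces and dimensions are real. Running times count exact arithmetic operations and comparisons. As in [SLS+26], $K$ is a constant. Unless we say that $r$ is fixed, the constants in $O(\cdot)$ depend only on $K$.

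### 2.2 Reformulation as a norm maximization

Let $\mathbf Q$ have rank $r\ge1$. As in [SLS+26, Algorithm 2], the input includes a factor $\mathbf V\in\mathbb C^{n\times r}$ with $\mathbf Q=\mathbf V\mathbf V^\dagger$. Then

$$\mathbf z^\dagger\mathbf Q\mathbf z=\|\mathbf V^\dagger\mathbf z\|^2 .$$

A coordinate with $\mathbf V_i=\mathbf 0$ has no effect on the objective. We delete such coordinates and assume from now on that every row is nonzero. Multiplying $\mathbf z$ by an element of $\mathcal A_K$ also has no effect, so it suffices to find the maximizers with $z_1=1$.

### 2.3 Decision boundaries

For $y\in\mathbb C$, let $\operatorname{round}(y)$ be a nearest element of $\mathcal A_K$, with ties broken arbitrarily. Vectors are rounded entrywise. The *neighbors* of $a\in\mathcal A_K$ are $a\omega$ and $a\omega^{-1}$. The set of differences between neighbors is

$$\mathcal D:=\{a-a\omega^{\pm1}:a\in\mathcal A_K\},\qquad |\mathcal D|\le2K.$$

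Every $d\in\mathcal D$ has modulus $|1-\omega|$. If $d=a-b$, then $y$ is closer to $a$ than to $b$ exactly when $\operatorname{Re}(\bar dy)>0$. The decision boundaries for coordinate $i$ of $\operatorname{round}(\mathbf V\mathbf c)$ therefore lie in the hyperplanes $\operatorname{Re}(\bar d\,\mathbf V_i\mathbf c)=0$.

**Definition 2.1 (Shifted boundaries and slice).** Put

$$\beta_i:=\tfrac12|1-\omega|^2\,\|\mathbf V_i\|^2>0,\qquad M:=n\max_{j\in[n]}\|\mathbf V_j\|^2 .$$

The *shifted boundary* indexed by $(i,d)\in[n]\times\mathcal D$ is the hyperplane $\operatorname{Re}(\bar d\,\mathbf V_i\mathbf c)=\beta_i$. The *slice* is the affine space

$$\mathcal H:=\{\mathbf c\in\mathbb C^r:\operatorname{Re}(\mathbf V_1\mathbf c)=M\}.$$

It has dimension $2r-1$, since $\mathbf V_1\neq\mathbf 0$.

### 2.4 Assumptions

We make no further assumption on $\mathbf V$. In particular, we do not use the general-position condition of [SLS+26, Assumption 1], which requires any $2r-1$ boundary normals from distinct coordinates to be independent.

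That condition fails for every real $\mathbf V$ with $r\ge2$ and $n\ge2r-1$, including real factors of truncated graph Laplacians. Indeed, for a fixed $d$ the normals are $(\operatorname{Re}(d)\mathbf V_i,\ \operatorname{Im}(d)\mathbf V_i)$, and these lie in a space of dimension $r<2r-1$.

### 2.5 Warm-Up: A Rank-1 Example

Take $K=3$ and $\mathbf V=(1,\dots,1)^\top$. On the ray $\arg c=\pi/3$, which is an ordinary decision boundary, every coordinate is tied between $1$ and $\omega$. There are $2^n$ ways to round, and only two are optimal.

Here $\beta_i=3/2$, and $\mathcal H$ is the line $\operatorname{Re}c=n$. The shifted boundary with $d=1-\omega$ is

$$\tfrac32\operatorname{Re}c-\tfrac{\sqrt3}2\operatorname{Im}c=\tfrac32 .$$

It meets $\mathcal H$ at $c=n+\mathrm i\sqrt3\,(n-1)$, whose argument lies in $[0,\pi/3)$. This point rounds to the maximizer $(1,\dots,1)$ without a tie. The shifted boundaries of the $n$ coordinates still coincide, but this is harmless, because the rounding does not change across them.

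## 3 Exact Rank-$r$ Algorithm

For general rank, we intersect the slice with up to $2r-1$ shifted boundaries.

**Linear systems and candidates.** Let $\mathcal I$ be the family of all sets $I\subseteq[n]\times\mathcal D$ with $|I|\le2r-1$. Each $I\in\mathcal I$ gives a real linear system in $2r$ unknowns:

$$\operatorname{Re}(\mathbf V_1\mathbf c)=M,\qquad \operatorname{Re}(\bar d\,\mathbf V_i\mathbf c)=\beta_i\quad\text{for all }(i,d)\in I.\tag{2}$$

If (2) is consistent, let $\mathbf c_I$ be any one of its solutions. The candidate set $\mathcal S$ consists of the vectors $\operatorname{round}(\mathbf V\mathbf c_I)$.

**Candidate set size.** Each system gives at most one candidate, so we only need to count subsets.

**Theorem 1 (Candidate set cardinality).** *We have $|\mathcal S|\le|\mathcal I|\le e^{2K}n^{2r-1}$. In particular, $|\mathcal S|=O(rn^{2r-1})$.*

*Proof.* Since $|\mathcal D|\le 2K$,

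$$|\mathcal I|\le\sum_{k=0}^{2r-1}\binom{2Kn}{k}\le n^{2r-1}\sum_{k=0}^{2r-1}\frac{(2K)^k}{k!}\le e^{2K}n^{2r-1}.\qquad\square$$

The same display shows that, for fixed $r$, the count is also polynomial in $K$.

**Enumeration.** The algorithm lists $\mathcal S$ and keeps its best element.

> **Algorithm 1.** Maximization by shifted boundaries.
>
> **Input:** $\mathbf V\in\mathbb C^{n\times r}$ with nonzero rows, and $K\ge2$.
>
> 1. Compute $\beta_1,\dots,\beta_n$ and $M$, and set $\mathcal S\leftarrow\emptyset$.
> 2. For each $I\in\mathcal I$, apply Gaussian elimination to (2). If it yields a solution $\mathbf c_I$, add $\operatorname{round}(\mathbf V\mathbf c_I)$ to $\mathcal S$.
> 3. Return a vector $\mathbf z\in\mathcal S$ with the largest $\|\mathbf V^\dagger\mathbf z\|^2$.

**Theorem 2 (Rank-$r$ exactness).** *Let $K\ge2$, and let $\mathbf Q=\mathbf V\mathbf V^\dagger$ have rank $r$.*

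1. *The set $\mathcal S$ contains every maximizer of (1) with $z_1=1$. Hence Algorithm 1 solves (1) exactly.*
2. *Algorithm 1 runs in $O(T)$ time, where $T:=r(n+r^2)\,n^{2r-1}\le2rn^{2r+1}$. On $P\le|\mathcal I|$ processors, it runs in $O(T/P)$ time.*

*In particular, the sequential and parallel times are $O(rn^{2r+1})$ and $O(rn^{2r+1}/P)$. For fixed $r$, they are $O(n^{2r})$ and $O(n^{2r}/P)$.*

The condition $P\le|\mathcal I|$ says that each processor has an index set to work on. It is implicit in [SLS+26], where index sets are also the units of parallel work.

*Proof sketch.* No change in one coordinate improves a maximizer $\mathbf z$. This places $\mathbf V^\dagger\mathbf z$ in a polyhedron bounded by shifted boundaries, all of whose points round to $\mathbf z$. Scaling $\mathbf V^\dagger\mathbf z$ up moves it into $\mathcal H$ without leaving the polyhedron. A minimal face of the intersection with $\mathcal H$ is the solution set of one of the systems (2). Appendix B gives the complete proof. $\square$

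**Comparison with cell enumeration.** Each ordinary boundary has two shifted copies. For fixed $r$ and large $n$, we therefore solve about $2^{2r-1}$ times as many systems as [SLS+26]. Theorem 1 already accounts for this factor.

The final list need not be longer than theirs. The proof produces each maximizer without a tie, so we may discard any rounding that involves a tie or has $z_1\ne1$. The remaining vectors are labels of cells of the unshifted arrangement, and no two are rotations of each other. The closed-form cell count in [SLS+26, Theorem 2] concerns inputs in general position, and we neither use nor reprove it.

## Appendix A: Auxiliary Lemmas

**Lemma A.1 (Two neighbors suffice).** *Let $a\in\mathcal A_K$ and $y\in\mathbb C$. Suppose that $\operatorname{Re}(\bar dy)>0$ for both $d=a-a\omega^{\pm1}$. Then $y\ne0$ and $|\arg(\bar ay)|<\pi/K$. In particular, $a$ is the unique element of $\mathcal A_K$ nearest to $y$.*

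*Proof.* Write $y=a\rho e^{\mathrm i\theta}$ with $\rho\geq0$ and $|\theta|\le\pi$. One of the two positive quantities equals

$$\rho\bigl(\cos\theta-\cos(|\theta|-2\pi/K)\bigr)=2\rho\sin(\pi/K)\sin(\pi/K-|\theta|).$$

Since $-\pi<\pi/K-|\theta|\le\pi/2$, this forces $\rho>0$ and $|\theta|<\pi/K$. $\square$

**Lemma A.2 (Tight subsystem).** *Let $H$ be an affine space of dimension $m$, and let $(f_j)_{j\in J}$ be finitely many real affine functions on $H$. Suppose that*

$$C:=\{x\in H:f_j(x)\ge0\text{ for all }j\in J\}$$

*is nonempty. Then there is a set $I\subseteq J$ with $|I|\le m$ such that*

$$\emptyset\ne\{x\in H:f_j(x)=0\text{ for all }j\in I\}\subseteq C.$$

*Proof.* We use induction on $m$. If $C=H$, as is the case when $m=0$, take $I=\emptyset$.

Otherwise, choose $p\in C$ and $q\in H\setminus C$. Each $f_j$ with $f_j(q)<0$ has exactly one zero on the segment $[p,q]$, and the other $f_j$ are nonnegative on the whole segment. Among these zeros, let $x$ be the one closest to $p$, and let $f_k$ be a function with $f_k(q)<0$ that vanishes there. Then $x\in C$.

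Since $f_k$ is not constant, $H':=H\cap\{f_k=0\}$ has dimension $m-1$. It contains $x$, so $C\cap H'$ is nonempty. Apply the induction hypothesis to $H'$, and add $k$ to the resulting index set. $\square$

## Appendix B: Omitted Material from Section 3

### B.1 Proof of Theorem 2

Let $\mathbf z$ be a maximizer with $z_1=1$. Put

$$\mathbf c_0:=\mathbf V^\dagger\mathbf z,\qquad J:=\{(i,\ z_i-z_i\omega^{\pm1}):i\in[n]\}\subseteq[n]\times\mathcal D,$$

and consider the inequalities

$$\operatorname{Re}(\bar d\,\mathbf V_i\mathbf c)\ge\beta_i\qquad\text{for all }(i,d)\in J.\tag{3}$$

Every $\beta_i$ is positive. By Lemma A.1, every solution $\mathbf c$ of (3) therefore satisfies $\operatorname{round}(\mathbf V\mathbf c)=\mathbf z$, without ties.

*Step 1: The point $\mathbf c_0$ satisfies (3).* Let $(i,d)\in J$. Replacing $z_i$ by its neighbor $z_i-d$ changes $\mathbf V^\dagger\mathbf z$ to $\mathbf c_0-d\,\mathbf V_i^\dagger$. This cannot increase the objective, so

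$$0\le\|\mathbf c_0\|^2-\|\mathbf c_0-d\,\mathbf V_i^\dagger\|^2=2\operatorname{Re}(\bar d\,\mathbf V_i\mathbf c_0)-2\beta_i .$$

*Step 2: Some point of $\mathcal H$ satisfies (3).* Let $s:=\operatorname{Re}(\mathbf V_1\mathbf c_0)$. Since $z_1=1$, Step 1 and Lemma A.1 show that $\mathbf V_1\mathbf c_0$ is nonzero with $|\arg(\mathbf V_1\mathbf c_0)|<\pi/K\le\pi/2$. Thus $s>0$. By Cauchy–Schwarz,

$$s\le\sum_{j=1}^n|\mathbf V_1\mathbf V_j^\dagger|\le M.$$

The point $(M/s)\,\mathbf c_0$ lies in $\mathcal H$. It satisfies (3), because the positive left-hand sides have been multiplied by $M/s\ge1$.

*Step 3: The algorithm finds $\mathbf z$.* By Step 2, Lemma A.2 applies to the inequalities (3) on $\mathcal H$, with $m=2r-1$. It gives a set $I\subseteq J$ with $|I|\le2r-1$ such that (2) is consistent and all its solutions satisfy (3). Whichever solution $\mathbf c_I$ the algorithm selects, $\operatorname{round}(\mathbf V\mathbf c_I)=\mathbf z$. So $\mathbf z\in\mathcal S$. Since $\mathcal S\subseteq\mathcal A_K^n$, the best candidate is optimal. This proves part 1.

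*Step 4: Running time.* Put $\tau:=r(n+r^2)$, so that $T=\tau n^{2r-1}$. As $r\le n$, we have $\tau\le2rn^2$. Computing the $\beta_i$ and $M$ takes $O(nr)$ operations. For each $I$, elimination takes $O(r^3)$ operations. Forming $\mathbf V\mathbf c_I$, rounding it and scoring the result take $O(nr)$. By Theorem 1, the total is $O(\tau|\mathcal I|)=O(T)$.

For $P\le|\mathcal I|$ processors, order $\mathcal I$ by size and then lexicographically. Give each processor at most $\lceil|\mathcal I|/P\rceil\le2|\mathcal I|/P$ positions in this list. A set can be recovered from its position in $O(nr)$ operations, using a table of binomial coefficients of size $O(nr)$. The processors work independently, and then compare their best candidates along a binary tree of depth $\lceil\log_2P\rceil=O(nr)$. The parallel time is $O(\tau|\mathcal I|/P)=O(T/P)$. This proves part 2. $\square$

## References

[EOS86] H. Edelsbrunner, J. O'Rourke and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15(2):341–363, 1986.

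[ESS93] H. Edelsbrunner, R. Seidel and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22(2):418–429, 1993.

[FFL05] J.-A. Ferrez, K. Fukuda and Th. M. Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. *European Journal of Operational Research*, 166(1):35–50, 2005.

[KK14] A. Kyrillidis and G. N. Karystinos. Fixed-rank Rayleigh quotient maximization by an MPSK sequence. *IEEE Transactions on Communications*, 62(3):961–975, 2014.

[LSKS10] K.-K. Leung, C. W. Sung, M. Khabbazian and M. A. Safari. Optimal phase control for equal-gain transmission in MIMO systems with scalar quantization: Complexity and algorithms. *IEEE Transactions on Information Theory*, 56(7):3343–3355, 2010.

[Mur71] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[Onn07] S. Onn. Convex discrete optimization. arXiv:math/0703575, 2007.

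[OR04] S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete & Computational Geometry*, 32:549–566, 2004.

[Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[SLS+26] R. Stevens, F. Liao, B. Su, T. Hadjidimoulas, J. Li and A. Kyrillidis. Exploiting low-rank objective structure in discrete quadratic optimization. arXiv:2602.20376, 2026.

[SM26] M. Soltanalian and A. Mousavi. The rank-collapse principle for quadratic optimization. arXiv:2608.07828, 2026.
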